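\documentclass[10pt, conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Prob}[1]{\mathbf{Pr}\{ #1 \}}
\newcommand{\Exp}[1]{\mathbf{E}\{ #1 \}}

\begin{document}
\title{Analytical Bounds with Distribution--Free Accuracy for
Reservation Based Soft Real--Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the steady state probability $p$ that a periodic task served by a resource reservation misses a deadline equal to its period. We use the standard backlog model, with i.i.d.\ integer computation times whose mean is below the budget per task period. We give an explicit quantity $R$ such that $R/(1+R)\le p\le R$ for every such distribution. The bound $R$ is never worse than the closed form bound of Palopoli, Fontanelli, Abeni and Villalba Fr\'ias, whatever granularity is used for the latter. It is also the best bound that is linear in the overrun probabilities. It is the first of a sequence of conservative bounds, the $k$--th of which exceeds $p$ by a factor of at most $\min\{1+1/k,\,1/(1-p^k)\}$. If the computation times range over an interval of length $n$, this bound requires $O(kn\log n)$ arithmetic operations and the solution of one scalar equation. For any deadline that is a multiple of the server period, the same construction gives the logarithm of the miss probability with relative error at most $p^k$. Finally, we extend the first bound to dependent computation times.
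\end{abstract}

\section{Introduction}
A soft real--time application tolerates some late jobs, and its requirement is naturally stated as a limit on the probability of a deadline miss. Resource reservations are well suited to such requirements. Each task owns a share of the processor, so it can be analysed alone, and design reduces to the choice of a budget.

This choice is easiest when the miss probability is bounded by a formula. Palopoli, Fontanelli, Abeni and Villalba Fr\'ias~\cite{Pal16} obtained one for periodic tasks with independent and identically distributed (i.i.d.) computation times. They first express the probability of meeting the deadline through the eigenvalues of a companion matrix, assumed distinct. They then round the computation times to a granularity $\Delta$ and shorten every decrease of the backlog to one step, which gives a conservative closed form. Its accuracy is assessed by experiment and depends strongly on $\Delta$. As we show below, the formula can be vacuous for every $\Delta$ on tasks whose miss probability is arbitrarily small.

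In this paper we give bounds for the same model whose accuracy is proved, for every distribution that keeps the backlog stable. Let $p$ be the miss probability when the deadline equals the period. We charge each overrun with the mean number of jobs needed to repay it out of unused budget, ignoring later overruns, and we call $R$ the mean charge per job. Theorem~\ref{th:closed} states that
\[
p\le R\le \frac{p}{1-p}.
\]
Thus, if a task misses $1\%$ of its deadlines, the bound is at most $1.011\%$. The bound is at least as good as that of~\cite{Pal16} for every $\Delta$, and none of its weights can be lowered.

The quantity $R$ is the first step of an iteration that solves the model exactly, with no condition on eigenvalues and no need for a bounded support. Our main technical result, Theorem~\ref{th:main}, shows that each step multiplies the largest relative error by at most $p$. The $k$--th step gives a number $R_k$ with
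\[
p+p^2+\dots+p^k\le R_k\le\frac{p}{1-p},
\]
and both inequalities are sharp. This yields conservative bounds of any prescribed relative accuracy, in a number of steps that depends neither on the distribution nor on the load. We also treat other deadlines, and we extend the first bound to dependent computation times.

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:model} collects the probabilistic tools. The results are proved in Section~\ref{sec:bound}, compared with earlier bounds in Section~\ref{sec:comp}, and applied to the choice of the budget in Section~\ref{sec:budget}. Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:rel}
The backlog model of a reservation is due to Abeni and Buttazzo~\cite{Abe01}. It can be solved by matrix methods such as cyclic reduction~\cite{Bini05}, or bounded numerically as in~\cite{Abe12}. The closest work to ours is~\cite{Pal16}, whose bound we recall in~\eqref{eq:old}. Later research has addressed Markov computation times, by numeric solution~\cite{Fri17} and by upper bounds~\cite{Fri24}. For fixed priorities, Zagalo et al.~\cite{Zag} derive analytical approximations from heavy traffic theory.

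The model is also that of a discrete single server queue, in which $p$ is the probability of delay. Exact expressions through roots or infinite series are classical~\cite{Feller,Asm03,Jan05}. Grassmann and Jain~\cite{GJ89} compute the solution by iterating the equations that link the two Wiener--Hopf factors. Our iteration is a normalised way of alternating between the same equations, and we claim neither these equations nor the idea of iterating them. Our contribution is the error estimate, which turns each iterate into a two--sided bound.

Kingman's exponential bound~\cite{King64} is the standard conservative estimate for light tails. Ciucu et al.~\cite{Ciu24} sharpen it by a convergent series. Recently, Fan et al.~\cite{Fan26} have built a decreasing sequence of bounds, for a much wider class of queues, by applying the backlog recursion to an initial bound. In Section~\ref{sec:comp} we show that no fixed number of such steps, started from Kingman's bound, achieves a bounded relative error.

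Light traffic theory~\cite{DR84,Asm92} gives asymptotic equivalents for queues in which delays are rare, under conditions on the family of distributions. Erickson~\cite{Eri73} estimates a renewal function within a factor of two by a truncated mean. Denisov, Foss and Korshunov~\cite{DFK04} combine this with a comparison between the descending ladder height and the negative part of one step, in order to study the tail of the maximum. Their lemmas can also be used to estimate $p$ within a constant factor, and the inequality $p\ge R/(1+R)$ is close to their comparison. We are not aware of an earlier closed form whose relative error tends to zero with $p$ uniformly over all distributions, or of a distribution--free rate for the Wiener--Hopf iteration.

\section{Problem Description}
\label{sec:problem}
\subsection{Task model}
A task releases jobs $i=0,1,\dots$ with period $T$. Job $i$ needs a non--negative integer computation time $c_i$, and late jobs run to completion. Except in Section~\ref{sec:dep}, the $c_i$ are independent copies of a variable $c$, whose support may be infinite.

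\subsection{The scheduling algorithm}
A reservation grants the task $Q^s$ time units in each server period $T^s$, where $T=NT^s$ and $N,Q^s$ are positive integers. Set
\[
X_i=c_i-NQ^s,\qquad X=c-NQ^s .
\]
We call $X^+=\max\{X,0\}$ the \emph{overrun} of a job and $X^-=\max\{-X,0\}$ its \emph{slack}. In the model of~\cite{Abe01,Pal16}, the backlog left at the end of period $i$ satisfies
\begin{equation}
w_{-1}=0,\qquad w_i=(w_{i-1}+X_i)^+ .
\label{eq:lindley}
\end{equation}
Job $i$ is counted as missing a relative deadline $dT^s$, with $d$ a positive integer, if $w_{i-1}+c_i>dQ^s$. For the deadline $T$, this is the event $w_i>0$. The model assumes that the task receives only its guaranteed budget, so it is conservative for the real scheduler. All our accuracy statements refer to the model.

\subsection{Problem statement}
We assume that the task is \emph{stable}, meaning $\Exp{X}<0$. We also assume $\Prob{X>0}>0$, since otherwise the backlog is always zero. Then $w_i$ converges in law to a finite variable $M$, and
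\[
p=\Prob{M>0}\in(0,1).
\]
The probability $\tilde\pi^{(0)}$ of~\cite{Pal16} is $1-p$. In our notation, the closed form bound of that paper is
\begin{equation}
p\le A_\Delta=\frac{\Exp{\lceil X^+/\Delta\rceil}}{\Prob{X\le-\Delta}},
\label{eq:old}
\end{equation}
where $\Delta$ divides $Q^s$. We set $A_\Delta=\infty$ if the denominator vanishes.

\begin{problem}
Find explicit upper bounds for $p$ whose relative error is controlled for all stable tasks.
\end{problem}

\section{Stochastic Model}
\label{sec:model}
\subsection{Background on random walks}
We use the following classical facts; see~\cite[Ch.~XII]{Feller} or~\cite[Ch.~III and VIII]{Asm03}. Let $S_r$ be the random walk with $S_0=0$ and steps distributed as $X$. Then $M$ has the law of $\sup_{r\ge0}S_r$. If $X$ is independent of $M$, then $(M+X)^+$ has the law of $M$.

Let $\tau_+$ be the first $r\ge1$ with $S_r>0$, and $\tau_-$ the first $r\ge1$ with $S_r\le0$. The ladder height distributions are
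\begin{align*}
G_+(j)&=\Prob{\tau_+<\infty,\ S_{\tau_+}=j},&& j\ge1,\\
G_-(j)&=\Prob{S_{\tau_-}=-j},&& j\ge0 .
\end{align*}
Their total masses are $p$ and $1$, respectively. Write $G^{*r}$ for a convolution power. For $j\ge0$,
\begin{align}
\Prob{M=j}&=(1-p)\sum_{r\ge0}G_+^{*r}(j),\label{eq:pk}\\
\sum_{r\ge0}\Prob{\tau_->r,\ S_r=j}&=\sum_{r\ge0}G_+^{*r}(j),\label{eq:dual1}\\
\sum_{r\ge0}\Prob{\tau_+>r,\ S_r=-j}&=\sum_{r\ge0}G_-^{*r}(j).\label{eq:dual2}
\end{align}
The last two identities are the duality lemma.

\subsection{Profiles}
We describe both the backlog and the slack by the tails of jump rates.

\begin{definition}
A \emph{profile} is a non--increasing sequence $g=(g(x))_{x\ge0}$ of non--negative reals that tends to zero. We write $\hat g(z)=\sum_x g(x)z^x$. We denote by $L_g$ the compound Poisson process that starts at $0$ and makes jumps of size $j\ge1$ at rate $g(j-1)-g(j)$.
\end{definition}

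Inequalities between profiles are meant pointwise. Jumps larger than $x$ have rate $g(x)$, and for $0\le z<1$,
\[
\Exp{z^{L_g(t)}}=e^{-t(1-z)\hat g(z)} .
\]
Let $\xi$ be an independent exponential variable of mean one. For profiles $g$ and $h$ with $h(0)>0$, define
\[
M_g=L_g(\xi),\qquad V_h(x)=\int_0^\infty\Prob{L_h(t)<x}\,dt .
\]
Thus $V_h(x)$ is the mean time that $L_h$ needs to reach at least $x$. It vanishes for $x\le0$, and it is at most $x/h(0)$ for integers $x\ge1$. Integration over $t$ gives
\begin{align}
\Exp{z^{M_g}}&=\frac1{1+(1-z)\hat g(z)},\label{eq:gfM}\\
\sum_{x\ge1}V_h(x)z^{x-1}&=\frac1{(1-z)^2\hat h(z)} .\label{eq:gfV}
\end{align}
In particular, $\Prob{M_g=0}=1/(1+g(0))$.

\begin{lemma}
\label{lem:comp}
If $g\le g'$, then $M_{g'}$ stochastically dominates $M_g$. If $h(0)>0$ and $h\le sh'$ for some $s>0$, then $V_h\ge V_{h'}/s$.
\end{lemma}
\begin{IEEEproof}
Take a Poisson process of unit intensity on $(0,\infty)^2$. Let each point $(t,y)$ cause a jump at time $t$ of size $\#\{x\ge0:g(x)>y\}$. This size exceeds $x$ exactly when $y<g(x)$, so we have constructed $L_g$. The construction is increasing in $g$, which proves the first claim and gives $V_h\ge V_{sh'}$. Since $L_{sh'}(t)$ has the law of $L_{h'}(st)$, we have $V_{sh'}=V_{h'}/s$.
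\end{IEEEproof}

\subsection{The profile of a reservation}
Define
\begin{equation}
g^\star(x)=\frac1{1-p}\sum_{j>x}G_+(j),\qquad g^\star(0)=\frac p{1-p}.
\label{eq:gstar}
\end{equation}
Then
\[
1+(1-z)\hat g^\star(z)=\frac{1-\sum_jG_+(j)z^j}{1-p}.
\]
By~\eqref{eq:pk} and~\eqref{eq:gfM}, $M_{g^\star}$ has the law of $M$. Solving the model therefore amounts to finding $g^\star$.

\section{Analytical Bounds}
\label{sec:bound}
We first give the exact solution, with its error estimate (Theorem~\ref{th:main}). We then study its first step, which is a closed form (Theorem~\ref{th:closed}), and the later steps (Theorem~\ref{th:order} and Corollary~\ref{cor:dead}).

\subsection{A solution for generic distributions}
For a profile $g$, take $M_g$ independent of $X$ and set, for $x\ge0$,
\begin{equation}
\begin{aligned}
h_g(x)&=\Prob{M_g+X<-x},\\
(\Phi g)(x)&=\Exp{V_{h_g}(X-x)} .
\end{aligned}
\label{eq:phi}
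\end{equation}
The profile $h_g$ describes the slack that remains after a trial backlog $M_g$ has been served. The profile $\Phi g$ measures how long this remaining slack takes to repay an overrun. Both are well defined, because
\[
h_g(0)\ge\frac{\Prob{X<0}}{1+g(0)}>0,\quad
(\Phi g)(x)\le\frac{\Exp{(X-x)^+}}{h_g(0)} .
\]
We start from the zero profile and put
\[
g_0=0,\qquad g_{k+1}=\Phi g_k,\qquad R_k=g_k(0).
\]

\begin{theorem}
\label{th:main}
Consider a stable task with i.i.d.\ computation times. Let $g$ be a profile with $\alpha g^\star\le g\le\beta g^\star$, where $0\le\alpha\le1\le\beta<\infty$. Then, for every $k\ge0$,
\begin{equation}
\bigl(1-p^k(1-\alpha)\bigr)g^\star\le\Phi^kg\le\bigl(1+p^k(\beta-1)\bigr)g^\star .
\label{eq:contr}
\end{equation}
In particular, the profiles $g_k$ increase with $k$ and satisfy
\begin{equation}
(1-p^k)\,g^\star\le g_k\le g^\star .
\label{eq:sand}
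\end{equation}
The probability of meeting the deadline is $\lim_k 1/(1+R_k)$.
\end{theorem}

\begin{remark}
\label{rem:cost}
Suppose that $-H\le X\le K$, and let $n=H+K$. Then $h_g(x)=0$ for $x\ge H$, and $(\Phi g)(x)=0$ for $x\ge K$. One application of $\Phi$ needs the first $H$ coefficients of~\eqref{eq:gfM}, the first $K$ coefficients of~\eqref{eq:gfV}, and the two convolutions in~\eqref{eq:phi}. With fast multiplication and inversion of power series, this takes $O(n\log n)$ arithmetic operations. Each $R_k$ is a rational function of the probabilities of the computation times.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}
We show that $g^\star$ is a fixed point of $\Phi$ and that $\Phi$ preserves order. It then suffices to control $\Phi$ on the multiples of $g^\star$, where the trial backlogs differ only in the parameter of a geometric variable.

\begin{proposition}
\label{prop:fix}
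$\Phi g^\star=g^\star$.
\end{proposition}
\begin{IEEEproof}
Write $h=h_{g^\star}$. We split according to the position of the walk just before $\tau_-$. By~\eqref{eq:pk} and~\eqref{eq:dual1}, for $x\ge0$,
\[
\sum_{j>x}G_-(j)=\sum_{j\ge0}\frac{\Prob{M=j}}{1-p}\,\Prob{j+X<-x}=\frac{h(x)}{1-p}.
\]
Since $G_-$ has mass one, it follows that
\[
1-\sum_jG_-(j)z^j=\frac{(1-z)\hat h(z)}{1-p}.
\]
Taking reciprocals and comparing with~\eqref{eq:gfV}, we obtain
\[
\sum_{r\ge0}G_-^{*r}(j)=(1-p)\bigl(V_h(j+1)-V_h(j)\bigr).
\]
Now we split according to the position just before $\tau_+$. By~\eqref{eq:dual2} and~\eqref{eq:gstar},
\begin{align*}
g^\star(x)&=\sum_{j\ge0}\bigl(V_h(j+1)-V_h(j)\bigr)\Prob{X>x+j}\\
&=\Exp{V_h(X-x)},
\end{align*}
which is the claim.
\end{IEEEproof}

\begin{proposition}
\label{prop:mono}
If $g\le g'$, then $\Phi g\le\Phi g'$.
\end{proposition}
\begin{IEEEproof}
The first part of Lemma~\ref{lem:comp} gives $h_{g'}\le h_g$. The second part then gives $V_{h_{g'}}\ge V_{h_g}$.
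\end{IEEEproof}

\begin{proposition}
\label{prop:ray}
Let $\lambda=1-p+pt$. If $0\le t\le1$, then $\Phi(tg^\star)\ge\lambda g^\star$. If $t\ge1$, then $\Phi(tg^\star)\le\lambda g^\star$.
\end{proposition}
\begin{IEEEproof}
Let $a=g^\star(0)=p/(1-p)$, so that $\lambda=(1+ta)/(1+a)$. The variable $M_{tg^\star}$ is a sum of i.i.d.\ jumps $Y_1,Y_2,\dots$ with tail $g^\star/a$, which does not depend on $t$. The number of jumps is independent of their sizes, and equals $r\ge0$ with probability
\[
\omega_t(r)=\frac1{1+ta}\Bigl(\frac{ta}{1+ta}\Bigr)^r ,
\]
where $0^0=1$. Hence
\[
h_{tg^\star}(x)=\sum_{r\ge0}\omega_t(r)\,\Prob{Y_1+\dots+Y_r+X<-x}.
\]
For $t\le1$ we have $ta/(1+ta)\le a/(1+a)$, so $\omega_t(r)\le\omega_1(r)/\lambda$ for every $r$. Therefore $h_{tg^\star}\le h_{g^\star}/\lambda$. Lemma~\ref{lem:comp} and Proposition~\ref{prop:fix} give
\[
\Phi(tg^\star)\ge\lambda\,\Phi g^\star=\lambda g^\star .
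\]
For $t\ge1$ we have instead $\omega_t(r)\ge\omega_1(r)/\lambda$. Thus $h_{g^\star}\le\lambda h_{tg^\star}$, and the same two results give $g^\star\ge\Phi(tg^\star)/\lambda$.
\end{IEEEproof}

If $\alpha g^\star\le g\le\beta g^\star$, Propositions~\ref{prop:mono} and~\ref{prop:ray} yield
\[
\bigl(1-p(1-\alpha)\bigr)g^\star\le\Phi g\le\bigl(1+p(\beta-1)\bigr)g^\star .
\]
Induction proves~\eqref{eq:contr}. The choice $g=0$, $\alpha=0$, $\beta=1$ gives~\eqref{eq:sand}. The sequence $g_k$ increases because $g_0\le g_1$ and $\Phi$ preserves order. Finally, $R_k\to p/(1-p)$ by~\eqref{eq:gstar}. This completes the proof of Theorem~\ref{th:main}.

\subsection{Computation of the bound}
Let $\sigma=\Prob{X<0}$. Let $V(x)$ be the mean number of jobs needed for the sum of their slacks to reach at least $x$, with $V(x)=0$ for $x\le0$. Conditioning on the first job gives
\begin{equation}
V(x)=1+\Exp{V(x-X^-)},\qquad x\ge1,
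\label{eq:first}
\end{equation}
that is,
\begin{equation}
\sigma V(x)=1+\sum_{j=1}^{x-1}\Prob{X=-j}\,V(x-j).
\label{eq:V}
\end{equation}
For $g=0$ we have $h_g(x)=\Prob{X<-x}$. Conditioning on the first jump shows that $V_{h_g}$ also solves~\eqref{eq:V}, so it equals $V$. Hence $R_1$ equals
\begin{equation}
R=\sum_{x\ge1}V(x)\,\Prob{X=x}.
\label{eq:R}
\end{equation}
Equivalently, let $Z_1,Z_2,\dots$ be independent copies of the slack conditioned to be positive, independent of $X$. Each positive slack takes $1/\sigma$ jobs on average, so
\[
R=\frac1\sigma\sum_{r\ge0}\Prob{X>Z_1+\dots+Z_r}.
\]
Replacing every $Z_i$ by $1$ gives $A_1$. For example, if $X\le3$ and $z_j=\Prob{X=-j}/\sigma$, the weights $\sigma V(x)$ are
\[
1,\qquad 1+z_1,\qquad 1+z_1+z_1^2+z_2,
\]
while those of $A_1$ are $1,2,3$.

For a further refinement, define
\[
\rho(w)=\Exp{V(w+X^+)-V(w)},
\]
and let $\rho_-$ and $\rho_+$ be its infimum and supremum over the integers $w\ge1$.

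\begin{theorem}
\label{th:closed}
For a stable task with i.i.d.\ computation times, the following statements hold.

I) We have $0\le\rho_-\le\rho_+\le R$, and
\[
\frac R{1+R}\le\frac R{1+R-\rho_-}\le p\le\frac R{1+R-\rho_+}\le R .
\]

II) $R\le A_\Delta$ for every integer $\Delta\ge1$.

III) Fix the probabilities $\Prob{X=-j}$, $j\ge1$, with $0<\sigma<1$. Suppose that $p\le\sum_{x\ge1}f(x)\Prob{X=x}$ for every stable task with these probabilities. Then $f(x)\ge V(x)$ for all $x\ge1$.
\end{theorem}

The outer bounds in I) are the case $k=1$ of~\eqref{eq:sand}. We give a second proof by the standard method of balancing the drift of a test function, since it also gives the inner bounds and extends to dependent jobs.

\begin{IEEEproof}
I) The function $V$ is non--decreasing. It is also subadditive on the non--negative integers, because a total slack of $x+y$ can be collected by first collecting $x$, discarding the excess, and then collecting $y$. Hence $0\le\rho(w)\le R=\rho(0)$.

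Take $M$ independent of $X$. At most one of $X^+$ and $X^-$ is non--zero, so
\begin{equation}
V((M+X)^+)-V(M)=I_+-I_-,
\label{eq:bal}
\end{equation}
where
\begin{align*}
I_+&=V(M+X^+)-V(M)\ge0,\\
I_-&=V(M)-V(M-X^-)\ge0 .
\end{align*}
By~\eqref{eq:first}, $\Exp{I_-}=p$. Also $\Exp{I_+}=(1-p)R+p\bar\rho$, where $\bar\rho=\Exp{\rho(M)\mid M>0}$ lies in $[\rho_-,\rho_+]$.

If two finite non--negative variables $Y,Y'$ have the same law and $Y'-Y$ is integrable, then $\Exp{Y'-Y}=0$. Indeed, $\min\{Y',C\}-\min\{Y,C\}$ has mean zero and is dominated by $|Y'-Y|$, and we can let $C\to\infty$. Applied to~\eqref{eq:bal}, this gives $\Exp{I_+}=\Exp{I_-}$. Therefore $p=R/(1+R-\bar\rho)$, which proves I).

II) The total slack is at least $x$ once $\lceil x/\Delta\rceil$ jobs with slack at least $\Delta$ have occurred. Hence $V(x)\le\lceil x/\Delta\rceil/\Prob{X\le-\Delta}$ for $x\ge1$. Substitute this in~\eqref{eq:R}.

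III) Give mass $\eta$ to the value $x$ and mass $1-\sigma-\eta$ to $0$. For small $\eta>0$ the task is stable, and I) gives
\[
\frac{\eta V(x)}{1+\eta V(x)}\le p\le\eta f(x).
\]
Divide by $\eta$ and let $\eta\to0$.
\end{IEEEproof}

\begin{remark}
Let $H\le NQ^s$ be the largest slack. For $w>H$, subtracting~\eqref{eq:V} at $w$ from~\eqref{eq:V} at $w+X^+$ gives
\[
\sigma\rho(w)=\sum_{j=1}^H\Prob{X=-j}\,\rho(w-j).
\]
So $\rho(w)$ is an average of earlier values, and $\rho_-$ and $\rho_+$ are attained in $\{1,\dots,H\}$.
\end{remark}

\subsection{Higher orders and other deadlines}
For $k\ge1$, write $s_k(y)=y+y^2+\dots+y^k$. Let $\bar p_k$ be the largest $y\in[0,1]$ with $s_k(y)\le R_k$. In particular, $\bar p_1=\min\{R,1\}$.

\begin{theorem}
\label{th:order}
For a stable task with i.i.d.\ computation times and every $k\ge1$,
\begin{equation}
s_k(p)\le R_k\le\frac p{1-p},
\label{eq:Rk}
\end{equation}
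and
\begin{equation}
1\le\frac{\bar p_k}{p}\le\min\Bigl\{1+\frac1k,\ \frac1{1-p^k}\Bigr\}.
\label{eq:ratio}
\end{equation}
The first inequality in~\eqref{eq:Rk} is an equality when $X\ge-1$. For each $q\in(0,1)$, there is a sequence of stable tasks along which $p\to q$ and $R_k\to q/(1-q)$.
\end{theorem}
\begin{IEEEproof}
Evaluating~\eqref{eq:sand} at $x=0$ gives~\eqref{eq:Rk}, and hence $\bar p_k\ge p$. Write $y=\bar p_k$, so that $s_k(y)\le p/(1-p)$. Since $s_k(y)/y$ is non--decreasing,
\[
\frac yp\le\frac{s_k(y)}{s_k(p)}\le\frac1{1-p^k}.
\]
Also $p\ge s_k(y)/(1+s_k(y))$. As $y\le1$, this gives
\[
\frac yp\le\frac{1+y+\dots+y^k}{1+y+\dots+y^{k-1}}\le1+\frac1k .
\]

If $X\ge-1$, then $V(x)=x/\sigma$ for $x\ge0$, so $\rho\equiv R$ and $p=R$ by Theorem~\ref{th:closed}. The only non--zero entry of $h_g$ is $h_g(0)=\sigma/(1+g(0))$. Thus $R_{k+1}=R(1+R_k)$, and $R_k=s_k(p)$.

Finally, let $X=1$ with probability $q$ and $X=-H$ otherwise, with $H$ large enough for stability. Then $R_1=q/(1-q)$ and $p=q+(1-q)\Prob{M>H}$. The variable $M$ decreases stochastically with $H$, so $p\to q$ as $H\to\infty$. The last claim follows from $R_1\le R_k\le p/(1-p)$.
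\end{IEEEproof}

The profile $g_k$ approximates the whole backlog distribution. For the deadline $dT^s$, set
\begin{align*}
P(d)&=\Prob{M+c>dQ^s},\\
P_k(d)&=\Prob{M_{g_k}+c>dQ^s},
\end{align*}
with $c$ independent of the backlog. The first is the steady state miss probability, and the second is computed from~\eqref{eq:gfM}.

\begin{corollary}
\label{cor:dead}
Under the assumptions of Theorem~\ref{th:order}, for all $k,d\ge1$,
\[
P_k(d)\le P(d)\le P_k(d)^{\,1-p^k}.
\]
If $\bar p_k<1$, the upper bound remains valid with $\bar p_k$ in place of $p$.
\end{corollary}
\begin{IEEEproof}
The lower bound follows from $g_k\le g^\star$ and Lemma~\ref{lem:comp}. Let $t=1-p^k$. For $x\ge0$, let $\zeta$ be the first time at which $L_{g^\star}$ exceeds $x$. By~\eqref{eq:sand}, Lemma~\ref{lem:comp} and Jensen's inequality,
\begin{align*}
\Prob{M_{g_k}>x}&\ge\Prob{\zeta\le t\xi}=\Exp{e^{-\zeta/t}}\\
&\ge\bigl(\Exp{e^{-\zeta}}\bigr)^{1/t}=\Prob{M>x}^{1/t}.
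\end{align*}
The resulting inequality is trivial for $x<0$. Put $x=dQ^s-c$, average over $c$, and apply Jensen's inequality again. This gives $P_k(d)\ge P(d)^{1/t}$. The last claim holds because $\bar p_k\ge p$ and $P_k(d)\le1$.
\end{IEEEproof}

Thus, whenever $0<P(d)<1$, the number $(1-p^k)\log P_k(d)$ lies between $\log P(d)$ and $(1-p^k)\log P(d)$. The guarantee remains useful for very rare events. If $R\le0.01$ and $P_2(d)=10^{-9}$, then $P(d)$ lies between $10^{-9}$ and $1.0021\cdot10^{-9}$.

\subsection{Dependent computation times}
\label{sec:dep}
We now drop independence. Let the integer variables $X_i$ be adapted to a filtration $(\mathcal F_i)$, and let $w_i$ follow~\eqref{eq:lindley}. Define
\[
\mathcal N_i(x)=\min\{r\ge0:X_{i+1}^-+\dots+X_{i+r}^-\ge x\}.
\]

\begin{theorem}
\label{th:dep}
I) Suppose that $\Exp{\mathcal N_i(x)\mid\mathcal F_i}\le\bar V(x)$ almost surely for all $i\ge0$ and $x\ge1$, where $\bar V$ is deterministic and finite. Set $\bar V(x)=0$ for $x\le0$. Then, for every $J\ge0$,
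\[
\sum_{i=0}^{J}\Prob{w_i>0}\le\sum_{i=0}^{J}\Exp{\bar V(X_i)} .
\]

II) Suppose that a finite integer backlog $M\ge0$ and the next increment $X$ are in steady state, so that $(M+X)^+$ has the law of $M$. Let $X$ be integrable with negative mean. Assume that, for some $\kappa\ge1$ and all $j$,
\[
\kappa^{-1}\Prob{X=j}\le\Prob{X=j\mid M}\le\kappa\Prob{X=j}.
\]
If $R$ is computed from the marginal law of $X$, then
\[
\frac R{\kappa^2+R}\le\Prob{M>0}\le\kappa R .
\]
\end{theorem}
\begin{IEEEproof}
I) We repay the overruns one at a time, in order of arrival. Put $e_{-1}=0$ and
\[
b_i=\max\{i,e_{i-1}\},\qquad e_i=b_i+\mathcal N_{b_i}(X_i).
\]
By induction, these are almost surely finite stopping times, and $X_i$ is $\mathcal F_{b_i}$--measurable. Splitting according to the values of $b_i$ and $X_i$ gives $\Exp{e_i-b_i}\le\Exp{\bar V(X_i)}$.

The intervals $(b_i,e_i]$ are disjoint, and the jobs in $(b_i,e_i]$ have total slack at least $X_i^+$. Suppose that $e_j\le j$, and let $0\le l\le j$. The intervals with $l\le i\le j$ all lie in $(l,j]$, so $X_l+\dots+X_j\le0$. By~\eqref{eq:lindley}, $w_j$ is the maximum of $0$ and these sums, so $w_j=0$.

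Hence $w_j>0$ implies $e_j>j$. The least $i$ with $e_i>j$ then satisfies $i\le j$ and $b_i\le j<e_i$. The number of $j\le J$ with $w_j>0$ is therefore at most $\sum_{i=0}^J(e_i-b_i)$. Take expectations.

II) Write $p=\Prob{M>0}$ and use~\eqref{eq:bal}. Since $I_+\le V(X^+)$, with equality when $M=0$, we have
\[
(1-p)R/\kappa\le\Exp{I_+}\le R .
\]
By~\eqref{eq:first} and $I_-\ge0$, we also have $p/\kappa\le\Exp{I_-}\le\kappa p$. The two means are equal, as in the proof of Theorem~\ref{th:closed}. Thus $p/\kappa\le R$ and $(1-p)R\le\kappa^2p$.
\end{IEEEproof}

For a stationary sequence, part I) bounds the expected fraction of late jobs by $\Exp{\bar V(X_0)}$ over every horizon. In the i.i.d.\ case this is $R$.

Part I) also covers tasks driven by a finite irreducible Markov chain of modes, provided that positive slack is possible. Let $\Pi_j(a,a')$ be the probability, given the past and the current mode $a$, that the next job has mode $a'$ and increment $j$. Conditioning on that job shows that the vector $\mathbf V(x)$ of the means of $\mathcal N_i(x)$, indexed by the current mode, satisfies
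\[
\mathbf V(x)=\Bigl(I-\sum_{j\ge0}\Pi_j\Bigr)^{-1}\Bigl(\mathbf 1+\sum_{j=1}^{x-1}\Pi_{-j}\mathbf V(x-j)\Bigr).
\]
We can take for $\bar V(x)$ its largest entry.

\section{Comparison with Earlier Bounds}
\label{sec:comp}
\subsection{Synthetic distributions}
A single granularity cannot fit a task whose computation times vary on two scales. For an integer $m\ge2$ and $NQ^s>m^2$, let $X$ take the values
\[
-m^2,\qquad -1,\qquad 1,\qquad m^2
\]
with probabilities $m$, $m^2$, $m$, $1$, each divided by $(m+1)^2$. The mean is $-m(m-1)/(m+1)$, so the task is stable.

Kingman's bound~\cite{King64} states that, if $\theta>0$ and $\Exp{e^{\theta X}}\le1$, then $M$ is stochastically dominated by an integer variable $Y$ with $\Prob{Y\ge j}=e^{-\theta j}$ for $j\ge0$. It can be refined, in the manner of~\cite{Fan26}, by running $k$ steps of~\eqref{eq:lindley} from $Y$ and taking the probability of a positive backlog.

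\begin{proposition}
\label{prop:sep}
For this task, $p\le R<2/m$, whereas $A_\Delta\ge1$ for every $\Delta$. Kingman's bound, refined by $k=o(m)$ steps, tends to $1$ as $m\to\infty$.
\end{proposition}
\begin{IEEEproof}
We have $V(1)=(m+1)/m$. Waiting for one slack of size $m^2$ gives $V(m^2)\le(m+1)^2/m$. Hence $R\le1/(m+1)+1/m$.

Direct substitution gives $A_1=1$. For $\Delta\ge2$, the numerator of~\eqref{eq:old} is at least $1/(m+1)$, and the denominator is at most $m/(m+1)^2$.

The condition $\Exp{e^{\theta X}}\le1$ forces $\theta\le2\log(m+1)/m^2$. The backlog is positive after $k$ steps if $Y\ge k+1$ and no step equals $-m^2$. This event has probability at least $e^{-\theta(k+1)}(1-1/m)^k$, which tends to $1$.
\end{IEEEproof}

The gain is also visible for the beta distribution studied in~\cite{Pal16}. The first two rows of Table~\ref{tab:beta} are the results published there, converted to miss probabilities. The last two rows are the values of $p/(1-p^k)$ for $k=1,2$, with $p$ taken from the first row, rounded up. By~\eqref{eq:ratio}, our bounds cannot exceed them, up to the rounding of the published data. These entries are consequences of the theorem, and no new experiment was run.

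\begin{table}[t]
\caption{Miss probability for the beta distribution of~\cite{Pal16}}
\label{tab:beta}
\centering
\begin{tabular}{lccccc}
\hline
Bandwidth & 35\% & 40\% & 45\% & 50\% & 60\%\\
\hline
Cyclic reduction & 0.227 & 0.122 & 0.071 & 0.035 & 0.008\\
Bound of~\cite{Pal16} & 0.398 & 0.191 & 0.094 & 0.044 & 0.009\\
$R$ is at most & 0.294 & 0.139 & 0.0765 & 0.0363 & 0.0081\\
$\bar p_2$ is at most & 0.240 & 0.124 & 0.0714 & 0.0351 & 0.0081\\
\hline
\end{tabular}
\end{table}

\subsection{Discussion}
In~\eqref{eq:old}, a small $\Delta$ wastes most of a large slack, while a large $\Delta$ discards small slacks and inflates small overruns. The weights $V$ use every slack at its actual size, so there is no granularity to tune. The price is a power series inversion, where~\eqref{eq:old} needs only sums.

Our guarantees concern the accuracy reached after a given number of steps. We do not claim that the iteration is faster than cyclic reduction when very high precision is required and $p$ is close to one. The operation count in Remark~\ref{rem:cost} assumes exact arithmetic.

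\section{Budget Optimisation}
\label{sec:budget}
For design, one does not need to solve for $\bar p_k$. Given a target $\varepsilon\in(0,1)$, accept a budget if the task is stable and
\begin{equation}
R_k\le\varepsilon+\varepsilon^2+\dots+\varepsilon^k .
\label{eq:test}
\end{equation}

\begin{corollary}
For i.i.d.\ computation times and deadline $T$, every accepted budget gives $p\le\varepsilon$. Every stable budget that gives $p\le\varepsilon-\varepsilon^{k+1}$ is accepted.
\end{corollary}
\begin{IEEEproof}
If there is no overrun, then $p=R_k=0$. Otherwise, \eqref{eq:Rk} and~\eqref{eq:test} imply $s_k(p)\le s_k(\varepsilon)$, so $p\le\varepsilon$. Conversely, if $p\le\varepsilon(1-\varepsilon^k)$, then
\[
R_k\le\frac p{1-p}\le\frac{\varepsilon(1-\varepsilon^k)}{1-\varepsilon}=s_k(\varepsilon),
\]
so the budget is accepted.
\end{IEEEproof}

The least accepted budget therefore lies between the optimal stable budgets for the targets $\varepsilon$ and $\varepsilon-\varepsilon^{k+1}$. For a target of $1\%$, the closed form $R$ never asks for more budget than an exact solver would need for a target of $0.99\%$.

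\section{Conclusions and Future Work}
\label{sec:concl}
For stable periodic tasks with i.i.d.\ computation times, we have given a closed form bound on the miss probability $p$ that overestimates it by a factor of at most $1/(1-p)$. The bound dominates that of~\cite{Pal16} and has the smallest weights among bounds of its form. It is the first step of an iteration whose relative error contracts by the factor $p$ for every distribution. The later steps give conservative bounds of any required accuracy, and they also cover other deadlines.

\noindent{\bf Future work.} For dependent computation times we have a conservative bound, but we have proved its accuracy only under the condition in part II) of Theorem~\ref{th:dep}. It remains open whether Theorem~\ref{th:main} has a counterpart for Markov computation times.

\end{document}
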